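# A Short Proof of Painlevé–Kuratowski Lower Convergence for the Solution Sets of Set-Valued Weak Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

Fang, Li, and Teo proved that the solution sets of perturbed set-valued weak vector variational inequalities lower converge when the gap functions satisfy a hypothesis $(H_g)$, the mappings are outer semicontinuous and inner converge continuously, and the constraint sets converge and have compact union. We prove this theorem from the definitions, by one passage to the limit in a closed translate of the negative ordering cone. The proof does not use outer semicontinuity, compactness of the values of the mappings, or closedness of the solution sets. It also applies when the constraint sets converge in the sense of Mosco and their union is only relatively weakly compact. Two examples illustrate the assumptions.

## 1. Introduction

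Vector variational inequalities originate in the work of Giannessi [1]. A basic stability question is whether every solution of such a problem is a limit of solutions of approximating problems. Convergence of the data does not ensure this. One therefore adds a condition which forces a point that nearly solves an approximating problem to lie near its solution set.

Conditions of this kind were used for optimization problems by Zhao [2] and Kien [3]. In [4], Li and Chen expressed such a condition through a gap function for parametric weak vector variational inequalities. In [5], Fang, Li, and Teo formulated its sequential version $(H_g)$. Their main result, [5, Theorem 4.5], is the Painlevé–Kuratowski lower convergence of the solution sets of set-valued weak vector variational inequalities, under $(H_g)$ and continuity and compactness assumptions. Necessary and sufficient conditions in terms of gap functions were later studied by Zhong and Huang [6] for parametric problems, and by Anh et al. [7] for sequences of vector quasi-equilibrium problems.

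The proof in [5] has four stages. The solution sets are shown to be compact. Lower convergence is then restated as an inclusion that is uniform over all solutions. Next, the perturbed gap functions are compared with the gap function of the limit problem. Finally, a sequence of badly approximated solutions is used to reach a contradiction.

In this paper, we fix a single solution, which removes the first two stages and the sequence of badly approximated solutions. We also take the limit in a cone inclusion, so that neither the limit gap function nor any continuity property of a scalarization or marginal function is needed. The resulting proof takes a few lines, and we know of no shorter one. Our choice of the sequences $t_n$ and $y_n$ is not new. It occurs in the proof of [5, Lemma 4.3] and is the usual device behind Berge's maximum theorem (see [8], and [9] for sequential versions).

Section 2 fixes the problems and the notation. Section 3 contains the proof, a comparison with [5], the extension to Mosco convergence under weak compactness, and the examples.

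## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces, and $L(X,Y)$ is the space of bounded linear operators with the operator norm. We write $\langle t,x\rangle$ for $t(x)$. We fix a closed convex cone $C\subsetneq Y$ and a point $e\in\operatorname{int}C$.

Let $K,K_n\subset X$ be nonempty, and let $T:K\to2^{L(X,Y)}$ and $T_n:K_n\to2^{L(X,Y)}$. The set-valued weak vector variational inequality and its perturbations have the solution sets

$$
\begin{aligned}
I(T)&=\{x\in K\mid \exists t\in T(x)\ \ \forall y\in K:\ \langle t,y-x\rangle\notin-\operatorname{int}C\},\\
I(T_n)&=\{x\in K_n\mid \exists t\in T_n(x)\ \ \forall y\in K_n:\ \langle t,y-x\rangle\notin-\operatorname{int}C\}.
\end{aligned}
\tag{2.1}
$$

*Definition 2.1* (see [5]). Let $D_n$ be subsets of a normed space. The set $\liminf_n D_n$ consists of the limits of sequences with $z_n\in D_n$ for all large $n$. The set $\limsup_n D_n$ consists of the limits of sequences $z_{n_k}\in D_{n_k}$ with $n_1<n_2<\cdots$. The sets $D_n$ *lower converge* to $D$ if $D\subset\liminf_nD_n$. If also $\limsup_nD_n\subset D$, we write $D_n\xrightarrow{\text{P.K.}}D$.

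Put $d(z,D)=\inf_{w\in D}\|z-w\|$, with $d(z,\emptyset)=+\infty$. Choosing points of $D_n$ that realize $d(z,D_n)$ to within $1/n$, we see that

$$
z\in\liminf_{n\to\infty}D_n\iff d(z,D_n)\longrightarrow0. \tag{2.2}
$$

*Definition 2.2* (see [10]). The nonlinear scalarization function is $\xi_e(v)=\inf\{r\in\mathbb R\mid v\in re-C\}$, $v\in Y$.

For $\alpha>0$, we have

$$
\xi_e(v)<-\alpha\ \Longrightarrow\ v\in-\alpha e-C\ \Longrightarrow\ v\in-\operatorname{int}C. \tag{2.3}
$$

The first implication holds because $re-C\subset-\alpha e-C$ for $r<-\alpha$. The second holds because $\operatorname{int}C+C\subset\operatorname{int}C$.

## 3. Painlevé–Kuratowski lower convergence of the solution sets

Following [5], consider the gap functions

$$
g_n(x)=\sup_{t\in T_n(x)}\ \inf_{y\in K_n}\xi_e(\langle t,y-x\rangle),\qquad x\in K_n, \tag{3.1}
$$

where the value $-\infty$ is allowed, and the following hypothesis.

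$(H_g)$: for every $\epsilon>0$, there are $\alpha>0$ and $\overline n$ such that $g_n(x)<-\alpha$ whenever $n>\overline n$, $x\in K_n$, and $d(x,I(T_n))\ge\epsilon$.

In [5], the constraint sets and the values of the mappings are compact, and (3.1) is written with max and min. The hypothesis is stated there with $g_n(x)\le-\alpha$. Halving $\alpha$ shows that the two forms are equivalent.

**Theorem 3.1.** *Assume $(H_g)$ and the following:*

(i) *$T_n$ inner converges continuously to $T$, that is, $T(x)\subset\liminf_nT_n(x_n)$ whenever $x\in K$, $x_n\in K_n$, and $x_n\to x$;*

(ii) *$\bigcup_nK_n$ is relatively compact;*

(iii) *$K_n\xrightarrow{\text{P.K.}}K$.*

*Then $I(T)\subset\liminf_{n\to\infty}I(T_n)$.*

*Proof.* Let $x\in I(T)$, with $t\in T(x)$ as in (2.1). By (iii) and (i), there are $x_n\in K_n$ and, for large $n$, $t_n\in T_n(x_n)$ such that $x_n\to x$ and $t_n\to t$. By (2.2) and the triangle inequality, it suffices to show that $d(x_n,I(T_n))\to0$.

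If this fails, $(H_g)$ gives an $\alpha>0$ such that $g_n(x_n)<-\alpha$ for infinitely many $n$. For these $n$, (3.1) and (2.3) give $y_n\in K_n$ with

$$
\langle t_n,y_n-x_n\rangle\in-\alpha e-C. \tag{3.2}
$$

By (ii), a subsequence of $\{y_n\}$ converges to some $y$, and $y\in K$ by (iii). Since $C$ is closed, (3.2) yields

$$
\langle t,y-x\rangle\in-\alpha e-C\subset-\operatorname{int}C, \tag{3.3}
$$

contrary to the choice of $t$. □

*Remark 3.2.* Theorem 3.1 contains [5, Theorem 4.5]. That theorem has the same conclusion and assumes $(H_g)$, (i), (iii), and compactness of $\bigcup_nK_n$. It further assumes that $T$ and all $T_n$ are outer semicontinuous, and it is stated under the standing assumptions that $K$, $K_n$, $T(x)$, and $T_n(x)$ are compact and that the solution sets are nonempty. None of these further assumptions is used above.

Nor does the proof use the auxiliary results of [5]: the compactness of the solution sets (Theorems 3.5 and 3.6), the uniform reformulation of lower convergence (Lemma 4.4), the comparison of gap functions (Lemma 4.3), or the continuity of $\xi_e$ (Proposition 2.8).

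The set $-\alpha e-C$ in (3.2) is convex, so weak convergence of $y_n$ is enough. Recall that $K_n$ converges to $K$ in the sense of Mosco [11] if $K\subset\liminf_nK_n$ and every weak limit of a sequence $y_{n_k}\in K_{n_k}$, with $n_1<n_2<\cdots$, lies in $K$.

**Theorem 3.3.** *Assume $(H_g)$, condition* (i) *of Theorem 3.1, and the following:*

(ii′) *$\bigcup_nK_n$ is relatively weakly compact;*

(iii′) *$K_n$ converges to $K$ in the sense of Mosco.*

*Then $I(T)\subset\liminf_{n\to\infty}I(T_n)$.*

*Proof.* Repeat the preceding proof up to (3.2). By the Eberlein–Šmulian theorem, every sequence in a relatively weakly compact subset of a Banach space has a weakly convergent subsequence. Thus, along a subsequence, $\{y_n\}$ is bounded and converges weakly to some $y$, and $y\in K$ by (iii′). Write

$$
\langle t_n,y_n-x_n\rangle=\langle t,y_n-x_n\rangle+\langle t_n-t,y_n-x_n\rangle. \tag{3.4}
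$$

The first term on the right converges weakly to $\langle t,y-x\rangle$, and the second tends to $0$ in norm. The closed convex set $-\alpha e-C$ is weakly closed, so we again obtain the contradiction (3.3). □

The first example shows that Theorem 3.1 covers problems whose solution sets are not closed, and to which the argument of [5] therefore does not apply.

*Example 3.4.* Let $X=Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, $K=K_n=[0,1]$, and

$$
T(x)=T_n(x)=\begin{cases}\{1\},&0\le x\le1/2,\\ \{0,1\},&1/2<x\le1.\end{cases} \tag{3.5}
$$

Then $I(T)=I(T_n)=\{0\}\cup(1/2,1]$. Moreover, $g_n(x)=-x$ on $[0,1/2]$ and $g_n(x)=0$ on $(1/2,1]$, so $(H_g)$ holds with $\alpha=\epsilon/2$. Condition (i) holds because every value of $T$ contains $1$ and $T$ is locally constant on $(1/2,1]$. Conditions (ii) and (iii) are clear. Hence Theorem 3.1 applies, although $T$ is not outer semicontinuous at $1/2$.

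The second example shows that (ii) cannot be replaced by boundedness in Theorem 3.1. It also shows that (iii′) cannot be replaced by (iii) in Theorem 3.3.

*Example 3.5.* Let $X=\ell^2$ with orthonormal basis $u_0,u_1,\ldots$, and let $Y=\mathbb R$, $C=\mathbb R_+$, and $e=1$. Put

$$
K=\{0\},\qquad K_n=\{s(u_0+u_n)\mid 0\le s\le1\}\quad(n\ge1). \tag{3.6}
$$

Let $T$ and all $T_n$ have the constant value $\{t\}$, where $\langle t,z\rangle$ is minus the $u_0$-coordinate of $z$. Then (i) holds, and $\bigcup_nK_n$ is bounded, hence relatively weakly compact. If $s_n(u_0+u_n)$ converges in norm along a subsequence, its $u_n$-coordinate $s_n$ tends to $0$ along that subsequence. Since also $0\in K_n$, condition (iii) holds.

We have $I(T_n)=\{u_0+u_n\}$ and, for $x=s(u_0+u_n)\in K_n$,

$$
g_n(x)=s-1=-\frac{d(x,I(T_n))}{\sqrt2}. \tag{3.7}
$$

Thus $(H_g)$ holds with $\alpha=\epsilon/2$. However, $I(T)=\{0\}$ and $d(0,I(T_n))=\sqrt2$ for every $n$, so lower convergence fails.
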